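\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmf}{\boldsymbol{\mathcal{F}}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dkl}{D_{\textup{KL}}}
\newcommand{\one}{\mathds{1}_K}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Optimality Gap Bound for Distributed Bayesian Learning of Dynamic States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns a network of agents that follow a hidden Markov chain by
exchanging beliefs once per time step. Kayaalp, Bordignon, Vlaski, Matta, and
Sayed bounded the asymptotic Kullback--Leibler divergence between the
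centralized posterior and the beliefs of such agents. We give a short,
self-contained proof of their theorem, with the same constants and no additional
hypothesis. The idea is to write each agent's update as Bayes' rule for a model
whose total mass is at most one. The normalizing constants are then removed by a
single use of $\log x\le x-1$. The same argument shows that the divergence
remains bounded when the log-likelihoods are unbounded, as they are for Gaussian
observations.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} filtering is the task of following a changing state
when the measurements are scattered over a network and no node sees all of them.
The natural benchmark is the posterior that a fusion center would compute. Each
agent departs from this benchmark at every step, since it reweights the data of
its neighbors and misses the fresh data of everyone else. The question is
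whether these errors accumulate.

For finite-state hidden Markov models (HMMs), Kayaalp \emph{et al.}\
\cite{source} studied the diffusion HMM strategy and showed that the errors do
not accumulate if the Dobrushin coefficient of the chain is less than one. This
is their main result \cite[Theorem~1]{source}. Its proof runs through nearly
thirty displayed formulas, many of which serve to control the normalizing
constant of an agent's belief. We observe that, after a suitable rescaling, this
constant integrates to at most one over the new observations, so that its
contribution can be dropped. The contributions are as follows:
\begin{itemize}
\item In Sec.~\ref{sec:gap}, we state the theorem with its original constants,
and in Appendix~\ref{app:main} we derive it from one identity for the
divergence.
\item In Appendix~\ref{app:lemma}, we include a brief proof of the classical
contraction inequality that \cite{source} quotes from the literature. The whole
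argument therefore rests only on elementary inequalities.
\item In Corollary~\ref{cor}, we record that the proof gives a bound at every
finite time, and that it needs neither bounded log-likelihoods nor a symmetric
combination matrix.
\end{itemize}

\section{Related Work}

\subsection{Diffusion Filtering}

A version of the bound was announced without proof in \cite{dslw}. It also
assumes bounded log-likelihoods, although its constant involves only the
expectation of their largest magnitude. The proof in \cite[Appendix~A]{source}
introduces pseudo-marginals for the agents and an auxiliary predictive density,
compares two LogSumExp expressions through the mean-value theorem and H\"older's
inequality, and unrolls the resulting recursion with a spectral estimate for
every power of the combination matrix. An extension to controlled chains
\cite{pomdp} also relies on LogSumExp estimates. We know of no other proof of
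the theorem.

None of the steps just listed is needed here. We retain from \cite{source} the
use of the arithmetic--geometric mean inequality for the pooled prior, the
contraction of the divergence under the transition kernel, and one spectral
estimate, which is where the stated constant comes from.

\subsection{Approximate Filtering and Contraction}

The overall scheme is due to Boyen and Koller \cite{bk}. For a single
approximate filter, they noted that prediction contracts the divergence and that
exact conditioning does not increase it on average, so that errors of bounded
size sum to a geometric series. Inequality \eqref{eq:onestep} below extends the
conditioning step \cite[Fact~1]{bk} to pooled priors and reweighted likelihoods.

The contraction inequality is due to Cohen \emph{et al.}\ \cite{cohen}; see also
\cite[Theorem~3]{bk}. We claim no novelty for its proof in
Appendix~\ref{app:lemma}. That proof follows the known route through an integral
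representation of the divergence \cite{ckz,pw,ht}, in the form given in
\cite[Proposition~3]{sv}.

\medskip
\noindent\textbf{Notation:} We keep the symbols of \cite{source} and print random
quantities in bold. We write $\dkl(p\|q)=\sum_\theta p(\theta)\log
(p(\theta)/q(\theta))$ with the natural logarithm, $x^+=\max\{x,0\}$, and $\one$
for the vector of $K$ ones. The sign $\propto$ means equality up to a factor that
does not depend on $\theta$.

\section{Problem Formulation}

The state $\btheta_i^\circ$ is a Markov chain on a finite set $\Theta$, with
initial law $\mu_0^\star$ and transition probabilities $\bT(\theta|\theta')$. For
a vector $v$ indexed by $\Theta$, let
$(\bT v)(\theta)\triangleq\sum_{\theta'}\bT(\theta|\theta')v(\theta')$. At time
$i\ge1$, agent $k\in\{1,\dots,K\}$ observes $\bxi_{k,i}$. We collect these
observations in $\bxi_i$ and denote the history $\bxi_1,\dots,\bxi_i$ by $\bmf_i$.
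All the assumptions below are those of \cite{source}.

\begin{assumption}[{\bf Independent observations}]\label{as:ind}
Given the states up to time $i$ and the history $\bmf_{i-1}$, the vector $\bxi_i$
has density $L(\cdot|\btheta_i^\circ)$, where
\begin{equation}
L(\xi|\theta)=\prod_{\ell=1}^K L_\ell(\xi_\ell|\theta).
\end{equation}
\end{assumption}

As in \cite{source}, it is understood throughout that
\begin{equation}\label{eq:finite}
\dkl\big(L_\ell(\cdot|\theta)\,\|\,L_\ell(\cdot|\theta')\big)<\infty
\quad\text{for all }\ell,\theta,\theta'.
\end{equation}
Up to a null set, the support of $L(\cdot|\theta)$ is then the same for all
$\theta$. The variable $\xi$ always ranges over this support. For discrete
observations, integrals over $\xi$ are sums.

\begin{assumption}[{\bf Combination matrix}]\label{as:net}
The matrix $A=[a_{\ell k}]$ is nonnegative, primitive, symmetric, and doubly
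stochastic.
\end{assumption}

Here $a_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$. We denote by
$\rho_2$ the second largest modulus of an eigenvalue of $A$, with $\rho_2=0$ if
$K=1$.

\subsection{Centralized Recursion}

Let $\bmeta_i^\star$ and $\bmu_i^\star$ be the conditional laws of
$\btheta_i^\circ$ given $\bmf_{i-1}$ and $\bmf_i$, respectively. By Bayes' rule,
\begin{equation}\label{eq:central}
\bmeta_i^\star=\bT\bmu_{i-1}^\star,\qquad
\bmu_i^\star(\theta)\propto L(\bxi_i|\theta)\,\bmeta_i^\star(\theta).
\end{equation}

\section{Decentralized Filtering}

Fix $\gamma>0$. In the diffusion HMM strategy, agent $k$ starts from a belief
$\mu_{k,0}$ and computes
\begin{align}
\bmeta_{k,i}&=\bT\bmu_{k,i-1}&&\text{(Evolve)}\label{eq:evolve}\\
\bpsi_{k,i}(\theta)&\propto L_k(\bxi_{k,i}|\theta)^\gamma\,\bmeta_{k,i}(\theta)
&&\text{(Adapt)}\label{eq:adapt}\\
\bmu_{k,i}(\theta)&\propto\prod_{\ell=1}^K\bpsi_{\ell,i}(\theta)^{a_{\ell k}}
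&&\text{(Combine).}\label{eq:combine}
\end{align}

\begin{assumption}[{\bf Initial priors}]\label{as:prior}
The vectors $\mu_0^\star,\mu_{1,0},\dots,\mu_{K,0}$ have no zero entry.
\end{assumption}

By induction, all the beliefs with time index $i$ have the same support, namely
that of $\bT^i\mu_0^\star$. Sums involving their logarithms are taken over this
set. For an irreducible chain, as in \cite{source}, it is all of $\Theta$.

\section{Optimality Gap}\label{sec:gap}

The constant in the theorem involves the following bound.

\begin{assumption}[{\bf Bounded log-likelihoods}]\label{as:bdd}
For all $\ell$ and $\theta$, we have $|\log L_\ell(\cdot|\theta)|\le C_L$ on the
support.
\end{assumption}

\subsection{Transition Model}

The Dobrushin coefficient \cite{dobrushin} of the chain is
\begin{equation}
\kappa\triangleq\max_{\theta',\theta''}\frac12\sum_{\theta}
\big|\bT(\theta|\theta')-\bT(\theta|\theta'')\big|.
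\end{equation}
Equivalently, it is the largest amount by which the probability of moving into a
given set can differ between two starting states.

\begin{lemma}[{\bf Strong data processing} \cite{cohen}]\label{lem}
If $p$ and $q$ are probability vectors on $\Theta$ with the same support, then
\begin{equation}
\dkl(\bT p\,\|\,\bT q)\le\kappa\,\dkl(p\|q).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{assumption}[{\bf Transition model}]\label{as:erg}
The Dobrushin coefficient satisfies $\kappa<1$.
\end{assumption}

\subsection{Divergence from the Centralized Posterior}

The posterior and prior risks of agent $k$ are
\begin{equation}
J_{k,i}\triangleq\e\,\dkl(\bmu_i^\star\|\bmu_{k,i}),\quad
\widetilde J_{k,i}\triangleq\e\,\dkl(\bmeta_i^\star\|\bmeta_{k,i}).
\end{equation}

\begin{theorem}[{\bf Asymptotic bounds} \cite{source}]\label{thm}
Let Assumptions \ref{as:ind}--\ref{as:erg} hold, and put
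$\lambda\triangleq\max\{|1-K/\gamma|,\rho_2\}$. Then every agent $k$ satisfies
\begin{align}
\limsup_{i\to\infty}J_{k,i}&\le\frac{2\sqrt K\gamma\lambda C_L}{1-\kappa},
\label{eq:post}\\
\limsup_{i\to\infty}\widetilde J_{k,i}&\le
\frac{2\kappa\sqrt K\gamma\lambda C_L}{1-\kappa}.\label{eq:pri}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof bounds the error committed in one step by a number $\varepsilon$,
defined in \eqref{eq:eps}, and uses Assumption~\ref{as:bdd} only to estimate that
number. This gives the following extension.

\begin{corollary}[{\bf Unbounded log-likelihoods}]\label{cor}
Let \eqref{eq:finite} and Assumptions \ref{as:ind}, \ref{as:prior}, and
\ref{as:erg} hold, and let $A$ be any nonnegative matrix whose columns sum to
one. Then $\varepsilon<\infty$ and, for all $k$ and $i\ge0$,
\begin{equation}
J_{k,i}\le\kappa^i\max_\ell J_{\ell,0}+\frac{\varepsilon}{1-\kappa},
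\qquad\widetilde J_{k,i+1}\le\kappa J_{k,i}.
\end{equation}
\end{corollary}
\begin{proof}
Let $u=L_\ell(\cdot|\theta')/L_\ell(\cdot|\theta)$. Under $L_\ell(\cdot|\theta)$,
the function $(\log u)^+\le u$ has mean at most one, so \eqref{eq:finite} makes
$|\log u|$ integrable. The function $r_k(\cdot,\theta)$ in \eqref{eq:r} is a
maximum of finitely many linear combinations of such terms $\log u$. Hence
$\varepsilon<\infty$. The two bounds are those of Steps 1 and 2 in
Appendix~\ref{app:main}, which use only the present hypotheses.
\end{proof}

Two cases illustrate the constant $\varepsilon$.
\begin{itemize}
\item \textbf{Uniform weights}: If $a_{\ell k}=1/K$ and $\gamma=K$, then
$\varepsilon=0$. The risks decay at least as fast as $\kappa^i$ from any positive
initial beliefs. This includes the single-agent Bayes filter.
\item \textbf{Gaussian observations}: Suppose that there are two states and that
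every agent observes a Gaussian variable with mean $\pm\zeta$ and variance
$\sigma^2$, so that Assumption~\ref{as:bdd} fails. Let Assumption~\ref{as:net}
hold and take $\gamma=K$. The vector $b_k$ of Appendix~\ref{app:main} has entries
summing to zero, and $\|b_k\|_2\le K\rho_2$. Under either state, $r_k$ is thus the
positive part of a centered Gaussian variable with standard deviation
$2|\zeta|\|b_k\|_2/\sigma$. Consequently,
\begin{equation}
\limsup_{i\to\infty}J_{k,i}\le
\sqrt{\frac2\pi}\,\frac{K\rho_2|\zeta|}{\sigma(1-\kappa)}.
\end{equation}
\end{itemize}

\section{Concluding Remarks}

The optimality gap bound comes down to two facts. Adapting and combining add at
most $\varepsilon$ to the weighted average of the neighbors' prior risks, and
evolving shrinks each risk by the factor $\kappa$. Like the original proof, this
one attributes all forgetting to the transition kernel. It does not settle the
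question, raised in \cite{source}, of how informative observations control the
risks as $\kappa\to1$.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:main}

Agent $k$ raises the likelihood of agent $\ell$ to the power $\gamma a_{\ell k}$,
where the fusion center uses the power one. Let $b_k$ be the vector of the
differences $b_{\ell k}\triangleq\gamma a_{\ell k}-1$, and set
\begin{align}
r_k(\xi,\theta)&\triangleq\max_{\theta'}\sum_{\ell=1}^K b_{\ell k}
\log\frac{L_\ell(\xi_\ell|\theta')}{L_\ell(\xi_\ell|\theta)},\label{eq:r}\\
\varepsilon&\triangleq\max_{k,\theta}\int L(\xi|\theta)\,r_k(\xi,\theta)\,d\xi.
\label{eq:eps}
\end{align}
The choice $\theta'=\theta$ shows that $r_k\ge0$. Also,
$e^{-r_k(\xi,\theta)}\propto\prod_\ell L_\ell(\xi_\ell|\theta)^{b_{\ell k}}$,
because the numerators in \eqref{eq:r} do not involve $\theta$.

\smallskip
\noindent\textbf{Step 1 (one update).}
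Fix $k$ and $i\ge1$, condition on $\bmf_{i-1}$, and drop the time index. The priors
$\eta^\star,\eta_1,\dots,\eta_K$ are now fixed. Put
$g\triangleq\prod_\ell\eta_\ell^{a_{\ell k}}$. By \eqref{eq:central},
\eqref{eq:adapt}, and \eqref{eq:combine}, the beliefs after observing $\xi$ are
\[
\mu^\star(\theta)=\frac{\eta^\star(\theta)L(\xi|\theta)}{m^\star(\xi)},\quad
\mu_k(\theta)=\frac{g(\theta)L(\xi|\theta)e^{-r_k(\xi,\theta)}}{m(\xi)},
\]
where $m^\star$ and $m$ are the sums of the numerators over $\theta$. The function
$m^\star$ is the conditional density of $\bxi_i$. Since $r_k\ge0$, and since
$g\le\sum_\ell a_{\ell k}\eta_\ell$ by the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:mass}
\int m(\xi)\,d\xi\le\sum_\theta g(\theta)\le1=\int m^\star(\xi)\,d\xi.
\end{equation}
Substituting the two beliefs into the divergence gives
\begin{align}
&m^\star(\xi)\,\dkl(\mu^\star\|\mu_k)
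=m^\star(\xi)\log\frac{m(\xi)}{m^\star(\xi)}\notag\\
&\quad+\sum_\theta\eta^\star(\theta)L(\xi|\theta)
\bigg[\sum_\ell a_{\ell k}\log\frac{\eta^\star(\theta)}{\eta_\ell(\theta)}
+r_k(\xi,\theta)\bigg].\label{eq:identity}
\end{align}
Integrate over $\xi$. By $\log x\le x-1$, the first term on the right is at most
$m(\xi)-m^\star(\xi)$, whose integral is nonpositive by \eqref{eq:mass}. The second
term integrates to at most
$\sum_\ell a_{\ell k}\dkl(\eta^\star\|\eta_\ell)+\varepsilon$. Averaging over
$\bmf_{i-1}$, we obtain
\begin{equation}\label{eq:onestep}
J_{k,i}\le\sum_\ell a_{\ell k}\widetilde J_{\ell,i}+\varepsilon.
\end{equation}

\smallskip
\noindent\textbf{Step 2 (iteration).}
Lemma~\ref{lem} gives $\widetilde J_{\ell,i}\le\kappa J_{\ell,i-1}$. Hence
$M_i\triangleq\max_k J_{k,i}$ satisfies $M_i\le\kappa M_{i-1}+\varepsilon$, and
$M_0$ is finite by Assumption~\ref{as:prior}. It follows that
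\begin{equation}\label{eq:iterate}
M_i\le\kappa^iM_0+\frac{\varepsilon}{1-\kappa},\qquad
\widetilde J_{k,i}\le\kappa M_{i-1}.
\end{equation}

\smallskip
\noindent\textbf{Step 3 (the constant).}
The vector $b_k$ is a column of the symmetric matrix
$\gamma A-\one\one^{\mathsf T}$. This matrix multiplies $\one$ by $\gamma-K$ and
agrees with $\gamma A$ on the orthogonal complement of $\one$, so its spectral norm
is $\gamma\lambda$. By Assumption~\ref{as:bdd} and the Cauchy--Schwarz inequality,
\begin{equation}
\varepsilon\le2C_L\max_k\|b_k\|_1\le2\sqrt K\gamma\lambda C_L.
\end{equation}
Letting $i\to\infty$ in \eqref{eq:iterate} proves \eqref{eq:post} and
\eqref{eq:pri}.\qed

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

Write $N(v)\triangleq\sum_\theta v(\theta)^+$, and let $v$ be a vector with
$\sum_\theta v(\theta)\le0$. Let $f(\theta)$ be the probability of moving from
$\theta$ into the set where $\bT v>0$, and let $c=\min f\ge0$. By the definition of
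$\kappa$, we have $0\le f-c\le\kappa$. Therefore
\begin{align}
N(\bT v)&=\sum_\theta f(\theta)v(\theta)\notag\\
&\le\sum_\theta\big(f(\theta)-c\big)v(\theta)\le\kappa N(v).\label{eq:pos}
\end{align}
Next, for $x,y>0$,
\[
x\log\frac xy-x+y=\int_1^\infty
\bigg[\frac{(x-ty)^+}{t}+\frac{(y-tx)^+}{t^2}\bigg]dt.
\]
Indeed, the right side is $\int_1^{x/y}(x/t-y)\,dt$ if $x\ge y$, and
$\int_1^{y/x}(y/t^2-x/t)\,dt$ otherwise. Take $x=p(\theta)$ and $y=q(\theta)$, and
sum over the common support:
\begin{equation}\label{eq:rep}
\dkl(p\|q)=\int_1^\infty
\bigg[\frac{N(p-tq)}{t}+\frac{N(q-tp)}{t^2}\bigg]dt.
\end{equation}
The same formula holds for $\bT p$ and $\bT q$. The entries of $p-tq$ and of $q-tp$
sum to $1-t\le0$, so \eqref{eq:pos} applies to both vectors and gives the
lemma.\qed

\end{document}
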